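\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{assump}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{expm}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lk}{\vartriangleright}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\textit{Proof of #1:}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Parameter-Independent Influence Enhancement in Friedkin-Johnsen Networks:\\ A Disjoint Paths-Based Characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

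\begin{abstract}
In the Friedkin-Johnsen (FJ) model, the influence of a stubborn agent can be raised by shifting a user's attention from one source to another. Shrinate et al.\ recently gave a sufficient topological condition for such an edge modification to succeed for all weights and stubbornness values. We give a necessary and sufficient condition, stated through pairs of disjoint paths. It holds in any digraph whose agents are all reachable from the stubborn ones, and it covers any finite set of simultaneous modifications. The same condition is exact for a nonlinear FJ model with strictly increasing $1$-Lipschitz couplings and, on strongly connected networks with no fully stubborn agent, for the concatenated multi-issue model. We then study the structure of the set of successful modifications. If every edge is present in both directions and no agent is fully stubborn, this set is described by a series-parallel lattice, and every non-trivial such lattice occurs. Hence two rankings of the agents, computable from the graph in polynomial time, classify all modifications. For directed networks with $n$ agents, we show that $\sqrt{n-3}$ rankings can be necessary.
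\end{abstract}

\section{Introduction}
The outcome of a discussion usually reflects the views of some participants more than those of others. The Friedkin-Johnsen (FJ) model \cite{FJ} makes this measurable. Its agents average the opinions that they hear, and the stubborn ones also keep returning to their initial opinions. The share of a stubborn agent's initial opinion in the average final opinion is its influence centrality \cite{Friedkin}. This paper asks which changes to the network are certain to increase that share.

\subsection{Motivation}
An edge modification $(a,b,d)$ moves part of the attention of agent $b$ from agent $d$ to agent $a$, as happens when a feed is re-ranked. A platform knows who listens to whom, but it has at best rough estimates of the weights and the stubbornness values. Guarantees that depend on the graph alone are therefore valuable.

Shrinate et al.\ \cite{Source} provide one. They call $a$ an \emph{endorser} of a stubborn agent $s$ if all paths from the other stubborn agents to $a$ contain $s$. Their main result \cite[Theorem 4]{Source} is that $(a,b,d)$ increases the influence centrality of $s$, for all parameter values, when $a$ is an endorser and $d$ is not. This condition can miss most of the modifications that have the guarantee. For instance, if the network stays strongly connected when $s$ is deleted, it applies only to $a=s$. Moreover, \cite{Source} leaves the nonlinear and multi-issue FJ models open. We seek all modifications with the guarantee, together with a compact description of them.

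\subsection{Related literature}
Edges leaving an external agent with a fixed opinion are designed in \cite{Ancona,WangLinks,Zhu}. Sufficient conditions that do not involve the weights appear in \cite{TwoWay}, for two stubborn agents in a special class of networks, and in \cite{Source} for general digraphs.

The closest general results come from the verification of Markov models. Le Roux and P\'erez \cite{LP} call a state \emph{never worse} than another if its probability of reaching a target is at least as large for all transition probabilities with a given support. They characterise this relation graphically and prove that deciding it is coNP-complete. For Markov chains, their proof identifies its failure with the existence of two disjoint paths. The associated equivalence classes can be computed in polynomial time \cite{EPR}, and both papers give efficient under-approximations of the relation itself. Combined with \cite[Theorem 1]{Source}, the results of \cite{LP} determine when a single modification never decreases influence in the linear model. We claim no novelty for that case.

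In undirected graphs, the existence of two disjoint paths with four given ends can be decided in polynomial time \cite{Seymour,Shiloach,Thomassen}. This settles one pair $(a,d)$ at a time, whereas our concern is the order formed by all pairs. Duffin \cite{Duffin} showed that the directions of \emph{all} currents in a two-terminal resistor network are independent of the resistances exactly when the network is series-parallel. Our structure theorem finds a series-parallel order in \emph{every} undirected network. To our knowledge, it is also new for the never-worse relation.

\subsection{Contributions}
We assume throughout that each agent is reachable from a stubborn agent and that stubbornness values are below one. Remark \ref{rem:full} explains how the fully stubborn agents of \cite{Source} fit into the first of the following results.
\begin{itemize}
\item First, we give a necessary and sufficient topological condition for a modification, or a finite family of them, to strictly increase influence for all parameter values (Theorem \ref{thm:exact}). It contains \cite[Theorem 4]{Source}. The condition is the same for the linear model, for a nonlinear model with strictly increasing $1$-Lipschitz couplings, and for the concatenated model on strongly connected networks.
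\item Second, we prove that in networks whose edges are all reciprocated, the underlying order is a series-parallel lattice, and that every such lattice with at least two elements occurs (Theorem \ref{thm:SP}). Thus two integers per agent, computable in polynomial time, classify all modifications.
\item Finally, we show that this fails in directed networks. Any $k\times k$ table of successful modifications is realised by a digraph with $k^2+3$ agents, and $k$ rankings can be necessary (Theorem \ref{thm:directed}).
\end{itemize}

\subsection{Organisation of the paper}
Sec.~\ref{sec:pre} collects the tools, and Sec.~\ref{sec:prob} defines the models. The exact condition is derived in Sec.~\ref{sec:exact} and its structure in Sec.~\ref{sec:structure}. Sec.~\ref{sec:conc} lists open questions. The proofs are in the two appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
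We write $\one$ for the all-ones vector, $e_i$ for the $i$th standard basis vector, $I$ for the identity matrix and $\rho(\cdot)$ for the spectral radius. For a function $h$ on the nodes of a graph, $\{h>\theta\}$ is the set of nodes at which $h$ exceeds $\theta$, and similarly for other inequalities.

\subsection{Graph theory}
If $(j,i)$ is an edge, then $j$ is an \emph{in-neighbour} of $i$. A path has no repeated nodes and may consist of one node. Paths are \emph{disjoint} if they have no common node. For node sets $B$ and $K$, a \emph{$B$--$K$ path} begins in $B$ and meets $K$ exactly in its last node. We use Menger's theorem together with its augmenting form.

\begin{lemma}[Menger; Perfect \cite{Perfect}]\label{lm:menger}
The largest number of disjoint $B$--$K$ paths equals the smallest size of a node set that meets all $B$--$K$ paths. If $j$ disjoint $B$--$K$ paths are given and this number exceeds $j$, then there are $j+1$ disjoint $B$--$K$ paths whose last nodes include those of the given paths.
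\end{lemma}

\subsection{Order theory}
All partially ordered sets (posets) here are finite. The \emph{series} composition of two posets places every element of one above every element of the other. The \emph{parallel} composition leaves them incomparable. A poset is \emph{series-parallel} if it is built from single elements by these operations. It is a \emph{lattice} if any two elements have a greatest lower bound and a least upper bound.

\begin{lemma}[\cite{VTL}]\label{lm:N}
A poset is series-parallel if and only if it has no four elements $p,q,x,y$ whose only comparabilities are $p>x$, $q>x$ and $q>y$. In that case a decomposition can be found in polynomial time.
\end{lemma}

\section{Problem Formulation}\label{sec:prob}
\subsection{FJ models}
Let $\G=(\V,\E)$ be a digraph on $n$ agents, each with at least one incoming edge, possibly a loop. Fix a set $\St$ of $m\geq2$ stubborn agents and an agent $s\in\St$. The other members of $\St$ are the \emph{rivals} of $s$.

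\begin{assump}\label{as:reach}
Every agent is reachable from $\St$.
\end{assump}

The parameters are a row-stochastic matrix $W=[w_{ij}]$ and a matrix $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$. They are \emph{admissible} if $w_{ij}>0$ exactly when $(j,i)\in\E$, $0<\beta_i<1$ for $i\in\St$, and $\beta_i=0$ otherwise. Put
\[
Z=(I-(I-\beta)W)^{-1}\beta .
\]
We define the influence centrality $c_s$ in three models.

\textbf{M1 (linear).} The update $\mathbf{x}(k+1)=(I-\beta)W\mathbf{x}(k)+\beta\mathbf{x}(0)$ has the limit $Z\mathbf{x}(0)$, and $c_s=\one^TZe_s/n$.

\textbf{M2 (nonlinear).} Fix strictly increasing $1$-Lipschitz functions $\phi_i,\psi_i:\mathbb{R}\to\mathbb{R}$ that vanish at $0$, such as $\tanh$. Let $\mathbf{x}(k+1)=\Phi(\mathbf{x}(k))$, where
\begin{multline}\label{eq:Phi}
\Phi_i(\mathbf{x})=x_i+(1-\beta_i)\sum_j w_{ij}\phi_i(x_j-x_i)\\
+\beta_i\psi_i(x_i(0)-x_i).
\end{multline}
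We define $c_s$ as the average final opinion when $\mathbf{x}(0)=e_s$. The limit exists, as shown in Appendix-A. Identity functions give M1.

\textbf{M3 (concatenated).} Here $\G$ is required to be strongly connected. The agents discuss a sequence of issues under M1, and each issue starts from the final opinions of the previous one \cite{Tian,WangGames}. The matrix $Z$ is row-stochastic and its columns indexed by $\St$ are positive. Hence $Z^k\to\one\mathbf{c}^T$, where $\mathbf{c}$ is the unique stationary distribution of $Z$. Its $s$th entry is $c_s$.

\begin{remark}\label{rem:full}
Reference \cite{Source} also allows $\beta_i=1$ for agents whose incoming edges are not modified. In M1, such an agent behaves exactly like a stubborn agent whose only incoming edge is a loop. This replacement preserves Assumption \ref{as:reach} and the set of endorsers, because a path can be shortened to start at its last stubborn agent. Theorem \ref{thm:exact} therefore covers the whole setting of \cite{Source}.
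\end{remark}

\subsection{Edge modifications}
A modification is a triple $(a,b,d)$ of distinct agents with $(d,b)\in\E$. Applying a family $\T=\{(a_\ell,b_\ell,d_\ell)\}_{\ell=1}^N$ with amounts $\omega_\ell>0$ replaces $W$ by
\begin{equation}\label{eq:What}
\hat W=W+\sum_{\ell=1}^N\omega_\ell\, e_{b_\ell}(e_{a_\ell}-e_{d_\ell})^T .
\end{equation}
The amounts are \emph{feasible} if the total taken from each edge is less than its weight. Let $\Delta c_s$ be the resulting change in $c_s$.

\begin{definition}
A modification or a family is \emph{beneficial} if $\Delta c_s>0$ for all admissible parameters and all feasible amounts. It is \emph{neutral} if $\Delta c_s=0$ for all of them, and \emph{harmful} if $\Delta c_s<0$ for all of them.
\end{definition}

\subsection{Problems of interest}
\textbf{Problem 1:} \textit{Exactly which modifications, and which families of modifications, are beneficial?}

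\textbf{Problem 2:} \textit{Does the set of beneficial modifications have a compact description that can be computed efficiently?}

\section{Edge Modifications and Influence Centrality}\label{sec:exact}
This section solves Problem 1. We define a relation on the agents through disjoint paths, express it through a class of functions, and show that this one class determines the sign of $\Delta c_s$ in all three models.

\subsection{Linked pairs}
Add two \emph{terminals} $\sigma$ and $\tau$ to $\G$, together with the edge $(\sigma,s)$ and an edge $(\tau,t)$ for each rival $t$. Call the result $\HH$, with node set $\V^+=\V\cup\{\sigma,\tau\}$.

\begin{definition}\label{def:link}
For $u,v\in\V^+$, write $u\lk v$ if $\HH$ contains two disjoint paths, one from $\sigma$ to $u$ and one from $\tau$ to $v$. Further, write
\begin{itemize}
\item $u\succeq v$ if $v\lk u$ fails,
\item $u\succ v$ if $u\lk v$ holds and $v\lk u$ fails,
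\item $u\sim v$ if both fail, and $u\parallel v$ if both hold.
\end{itemize}
\end{definition}

For agents, $u\lk v$ says that $s$ can reach $u$ while some rival reaches $v$ along a disjoint path.

\subsection{Balanced functions}
Call $h:\V^+\to\mathbb{R}$ \emph{balanced} if $h(\sigma)=1$, $h(\tau)=0$, and each agent $i$ satisfies one of the following: all its in-neighbours in $\HH$ have the value $h(i)$, or one has a larger value and another a smaller value. This notion is close to the directed $s$-$t$ numberings of \cite{CR}. Vectors indexed by $\V$ are extended to $\V^+$ by these terminal values.

\begin{lemma}\label{lm:balanced}
Let Assumption \ref{as:reach} hold, and let $u,v\in\V^+$.
\begin{enumerate}
\item A balanced $h$ takes values in $[0,1]$. If $h(v)>0$, then $\{h\geq h(v)\}$ contains a path from $\sigma$ to $v$. If $h(v)<1$, then $\{h\leq h(v)\}$ contains a path from $\tau$ to $v$.
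\item $u\lk v$ if and only if $h(u)>h(v)$ for some balanced $h$.
\item Suppose $u\lk v$ and $h(u)=h(v)=\theta$ for a balanced $h$. Then $0<\theta<1$. The set $\{h=\theta\}$ contains disjoint paths ending at $u$ and $v$, whose first nodes each have in-neighbours in both $\{h>\theta\}$ and $\{h<\theta\}$. Moreover, $v\lk u$.
\item If $u\parallel v$, then $h(u)=h(v)$ for some balanced $h$.
\end{enumerate}
\end{lemma}

Statements 1) and 2) are the Markov chain case of arguments in \cite{LP}. All four are proved in Appendix-A. By 2) and 3),
\begin{equation}\label{eq:order}
\begin{aligned}
u\succeq v&\iff h(u)\geq h(v)\text{ for all balanced }h,\\
u\succ v&\iff h(u)>h(v)\text{ for all balanced }h.
\end{aligned}
\end{equation}
In particular, $\succeq$ is transitive and $\sim$ is an equivalence relation. We call the poset $\V^+/\!\sim$ the \emph{influence order}. The class of $\sigma$ is its greatest element and the class of $\tau$ is its least.

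Say that $h$ \emph{governs} the parameters $(W,\beta)$ in a given model if the following holds. Let $\hat W$ be any non-negative matrix of the form \eqref{eq:What}, with arbitrary agents $a_\ell,b_\ell,d_\ell$ and $\omega_\ell>0$, whose graph satisfies Assumption \ref{as:reach} (and, in M3, is strongly connected). Then there are numbers $\lambda_\ell>0$ with
\begin{equation}\label{eq:govern}
\Delta c_s=\sum_{\ell=1}^N\lambda_\ell\big(h(a_\ell)-h(d_\ell)\big).
\end{equation}

\begin{lemma}\label{lm:govern}
Let Assumption \ref{as:reach} hold. In each of M1--M3, every admissible pair $(W,\beta)$ is governed by some balanced function, and every balanced function governs some admissible pair.
\end{lemma}

The proof is in Appendix-A.

\subsection{Topology-based edge modifications}
\begin{thm}\label{thm:exact}
Let $\G$ have $m\geq2$ stubborn agents and satisfy Assumption \ref{as:reach}. The following hold in M1, in M2 for every choice of $\phi_i$ and $\psi_i$, and in M3 if $\G$ is strongly connected.
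\begin{enumerate}
\item A modification $(a,b,d)$ is beneficial if and only if $a\succ d$, neutral if and only if $a\sim d$, and harmful if and only if $d\succ a$. If $a\parallel d$, then each of $\Delta c_s>0$, $\Delta c_s=0$ and $\Delta c_s<0$ occurs for some admissible parameters.
\item A family $\T$ is beneficial if and only if $a_\ell\succeq d_\ell$ for every $\ell$ and $a_\ell\succ d_\ell$ for at least one $\ell$.
\end{enumerate}
\end{thm}

The proof is in Appendix-A. All relations in Statement 2) refer to the original graph. They need not be checked again after each step, although the added edges create new paths.

The next result, also proved in Appendix-A, locates the endorsers in the influence order.

\begin{cor}\label{cor:endorser}
In the setting of Theorem \ref{thm:exact}:
\begin{enumerate}
\item The endorsers of $s$ are the agents $a$ with $a\sim s$, and $s\succ d$ for every other agent $d$.
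\item For any family, parameters and feasible amounts, replacing each $a_\ell$ in \eqref{eq:What} by an endorser does not lower the resulting value of $c_s$.
\end{enumerate}
\end{cor}

Thus \cite[Theorem 4]{Source} is the case of Theorem \ref{thm:exact} in which $a$ lies in the highest class of agents. Statement 2) justifies fixing $a$ as an endorser in \cite[Algorithm 3]{Source}, provided the endorser may coincide with $b_\ell$ or $d_\ell$. It parallels the optimality of direct links for PageRank \cite{Adali}.

\begin{expm}
Let $\G$ have every edge in both directions and be drawn in a disc without crossings. Suppose the boundary is a cycle through $s$ and its only rival $t$. If $s,a,d,t$ occur in this order on a boundary arc, that arc gives $a\lk d$, and planarity excludes $d\lk a$. Hence $a\succ d$. For a ring with $s$ and $t$ opposite each other, this yields $\Theta(n^2)$ beneficial modifications. The only endorser is $s$, so \cite[Theorem 4]{Source} certifies at most $2n$ of them.
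\end{expm}

\begin{expm}
Let $\G$ be strongly connected and let all agents be stubborn. For distinct agents, $a\succ d$ holds exactly when every path from $s$ to $d$ contains $a$. So promoting a rival $a$ can be certain to help $s$.
\end{expm}

\section{Structure of the Beneficial Modifications}\label{sec:structure}
We now turn to Problem 2. Testing $d\lk a$ is the directed two disjoint paths problem, which is NP-complete \cite{FHW}; this is the source of the hardness in \cite{LP}. We show that reciprocal and directed networks also differ in the orders that they can produce.

\subsection{Reciprocal networks}
Call $\G$ \emph{reciprocal} if it is connected and $(i,j)\in\E$ implies $(j,i)\in\E$. The weights in the two directions may be unrelated. All three models apply to such networks.

\begin{thm}\label{thm:SP}
Let $\G$ be reciprocal with $m\geq2$ stubborn agents.
\begin{enumerate}
\item The influence order is a series-parallel lattice.
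\item There are rankings $r_1,r_2:\V\to\{1,\dots,n+2\}$, computable from $(\G,\St,s)$ in polynomial time, such that in each of M1--M3 a modification $(a,b,d)$ is beneficial if and only if
\[
r_1(a)>r_1(d)\quad\text{and}\quad r_2(a)>r_2(d).
\]
It is harmful if and only if both inequalities are reversed, and neutral if and only if both are equalities.
\end{enumerate}
Conversely, every series-parallel lattice with at least two elements is isomorphic to $(\V,\succeq)$ for some reciprocal network with two stubborn agents.
\end{thm}

The proof is in Appendix-B. No planarity or sparsity of $\G$ is assumed. The main step shows that if two incomparable agents lie above a third, then two nodes separate them from the third agent and from both terminals. When $\G$ has no cuts of this size, the order is simpler still.

\begin{cor}\label{cor:chains}
If $\G$ is reciprocal and $3$-connected and $m\geq3$, then $\V\setminus\{s\}$ splits into groups such that two agents are comparable under $\succeq$ exactly when they belong to the same group.
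\end{cor}

\subsection{Directed networks}
\begin{thm}\label{thm:directed}
Let $k\geq3$, let $\mathbb{Z}_k$ be the integers modulo $k$, and let $\mathcal{R}\subseteq\mathbb{Z}_k\times\mathbb{Z}_k$. There is a strongly connected network with $k^2+3$ agents, two of them stubborn, containing agents $a_i$, $d_j$ and $b$ such that, in each of M1--M3,
\[
(a_i,b,d_j)\text{ is beneficial}\iff(i,j)\in\mathcal{R}.
\]
For $\mathcal{R}=\{(i,j):i\neq j\}$, a description of the beneficial modifications by ``$r(a)>r(d)$ for every ranking $r$'' needs at least $k$ rankings.
\end{thm}

Corollary \ref{cor:chains} and Theorem \ref{thm:directed} are proved in Appendix-B.

\section{Conclusion}\label{sec:conc}
We have characterised the edge modifications that increase a stubborn agent's influence centrality for all admissible parameters, in the linear FJ model and in the nonlinear and multi-issue models M2 and M3. In reciprocal networks, these modifications are described by a series-parallel lattice, and hence by two rankings. In directed networks, no bounded number of rankings suffices.

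Two questions remain open. Our computation of the rankings solves $O(n^2)$ disjoint paths problems, and we do not know whether nearly linear time is possible. We also do not know whether every finite poset embeds in the influence order of some digraph.

\section*{Appendix-A}
\pf{Lemma \ref{lm:balanced}}
1) Let $X$ be the set of nodes that have a path to $v$ inside $\{h\geq h(v)\}$. Let $X'$ be the set of maximisers of $h$ on $X$. An agent in $X'$ has no in-neighbour with a larger value, since that in-neighbour would lie in $X$. By balance, all its in-neighbours have the same value as it does, so they lie in $X'$. Every node is reachable from a terminal, so $X'$ contains a terminal. Hence $h(v)\leq1$, and this terminal is $\sigma$ if $h(v)>0$. The same argument with the inequalities reversed gives the remaining claims.

2) If $h(u)>h(v)$, then 1) gives disjoint paths from $\sigma$ to $u$ and from $\tau$ to $v$. Conversely, take such paths. For admissible parameters, the value of $h=Ze_s$ at each agent is an average of its values at the in-neighbours in $\HH$. The coefficients are positive: they are $(1-\beta_i)w_{ij}$ for an agent $j$ and $\beta_i$ for a terminal. So $h$ is balanced. Choose the parameters so that every agent on the two paths gives a coefficient of at least $1-\epsilon$ to its predecessor. Then $h(u)\geq(1-\epsilon)^n$ and $1-h(v)\geq(1-\epsilon)^n$. Thus $h(u)>h(v)$ for small $\epsilon$.

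3) By 1) and balance, an agent with value $0$ has only in-neighbours with value $0$. Since $u$ is reachable from $\sigma$, we get $\theta>0$. Likewise $\theta<1$, since $v$ is reachable from $\tau$. On each of two paths witnessing $u\lk v$, take the longest final segment on which $h=\theta$. Its first node is an agent with an in-neighbour of a different value, so it has in-neighbours on both sides of $\theta$. By 1), the segment ending at $v$ extends back to $\sigma$ through $\{h>\theta\}$. The segment ending at $u$ extends back to $\tau$ through $\{h<\theta\}$. Hence $v\lk u$.

4) By the proof of 2), the difference $h(u)-h(v)$ with $h=Ze_s$ takes both signs on the set of admissible parameters. This set is convex and the difference is continuous, so it vanishes somewhere. \done

\pf{Lemma \ref{lm:govern}}
Since M1 is a case of M2, we treat M2 in Steps 1 and 2 and M3 in Steps 3 and 4.

\textbf{Step 1:} Put $\mathbf{x}(0)=e_s$ in \eqref{eq:Phi}. For any vectors $\mathbf{x},\mathbf{y}$ we have $\Phi(\mathbf{x})-\Phi(\mathbf{y})=M(\mathbf{x}-\mathbf{y})$, where
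\begin{align*}
M_{ij}&=(1-\beta_i)w_{ij}\kappa_{ij}\quad(j\neq i),\\
M_{ii}&=1-\beta_i\kappa_i-\textstyle\sum_{j\neq i}M_{ij}.
\end{align*}
Here $\kappa_{ij},\kappa_i\in(0,1]$ are difference quotients of $\phi_i$ and $\psi_i$, taken as $1$ when the two arguments coincide. The matrix $M$ is non-negative. Its row sums are at most $1$, with strict inequality on $\St$, and its off-diagonal support is that of $W$. Assumption \ref{as:reach} therefore gives $\rho(M)<1$, and $(I-M)^{-1}=\sum_{k\geq0}M^k\geq I$ entrywise.

It follows that $\Phi$ is order preserving and has at most one fixed point. Since $\Phi(\mathbf{0})\geq\mathbf{0}$ and $\Phi(\one)\leq\one$, the iterates from $\mathbf{0}$ and from $\one$ converge monotonically to a fixed point $h\in[0,1]^n$. The iterates from $e_s$ lie between them. So $c_s=\one^Th/n$.

\textbf{Step 2:} The equation $\Phi_i(h)-h_i=0$ has one term for each in-neighbour $j$ of $i$ in $\HH$, and this term has the sign of $h(j)-h(i)$. Hence $h$ is balanced.

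Let $\hat\Phi$ and $\hat h$ be the map and the fixed point for $\hat W$. Step 1 applied to $\hat\Phi$ gives a matrix $\hat M$ with $\hat\Phi(\hat h)-\hat\Phi(h)=\hat M(\hat h-h)$. Therefore
\[
\hat h-h=(I-\hat M)^{-1}\big(\hat\Phi(h)-\Phi(h)\big).
\]
A term of \eqref{eq:What} with agents $a,b,d$ and amount $\omega$ contributes
\[
\omega(1-\beta_b)\big[\phi_b(h_a-h_b)-\phi_b(h_d-h_b)\big]e_b
\]
to $\hat\Phi(h)-\Phi(h)$. This is a positive multiple of $(h_a-h_d)e_b$. The column sums of $(I-\hat M)^{-1}$ are positive, so \eqref{eq:govern} holds. Thus the fixed point governs $(W,\beta)$.

Conversely, let $h$ be any balanced function and fix an agent $i$. Consider the numbers $\phi_i(h_j-h_i)$ for $(j,i)\in\E$, together with $\psi_i(x_i(0)-h_i)$ if $i\in\St$. Either they all vanish or both signs occur. So some convex combination of them with positive coefficients is zero. Take these coefficients as $(1-\beta_i)w_{ij}$ and, if $i\in\St$, as $\beta_i$. The resulting parameters are admissible and have $h$ as their fixed point.

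\textbf{Step 3:} For M3, put $\gamma_i=\beta_i/(1-\beta_i)$ and $\Gamma=\operatorname{diag}(\gamma)$. Let $\pi>0$ be the stationary distribution of $W$. Since $(I-\beta)^{-1}=I+\Gamma$,
\begin{equation}\label{eq:Gamma}
(I-W+\Gamma)Z=\Gamma .
\end{equation}
Hence $\pi^T\Gamma Z=\pi^T\Gamma$, which gives $c_s=\pi_s\gamma_s/\pi^T\gamma$.

Put $f=\Gamma(e_s-c_s\one)$. This vector is positive at $s$, negative at the rivals and zero elsewhere. As $\pi^Tf=0$, there is a vector $g$ with $(I-W)g=f$. Let $\hat\pi>0$ be the stationary distribution of $\hat W$. The usual perturbation argument \cite{Schweitzer} gives
\[
(\hat\pi^T\gamma)\,\Delta c_s=\hat\pi^Tf=\hat\pi^T(\hat W-W)g
=\sum_\ell\omega_\ell\hat\pi_{b_\ell}(g_{a_\ell}-g_{d_\ell}).
\]
So every such $g$ governs $(W,\beta)$, and so does $h=\frac12\one+\epsilon g$ for $\epsilon>0$.

Take $\epsilon$ so small that $0<h_i<1$ for all agents. We have $\sum_jw_{ij}(h_j-h_i)=-\epsilon f_i$. This gives balance at the non-stubborn agents. It also shows that $s$ has an in-neighbour with a smaller value and each rival has one with a larger value. The terminals supply the opposite inequalities. So $h$ is balanced.

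\textbf{Step 4:} Conversely, let $h$ be balanced. By Step 2 for M1, $h=Z'e_s$ for some admissible $(W,\beta')$. The columns of $Z'$ indexed by $\St$ are positive, so $0<h_i<1$ for all agents. By \eqref{eq:Gamma}, the vector
\[
f=(I-W)h=\Gamma'(e_s-h)
\]
is positive at $s$, negative at the rivals and zero elsewhere. Choose $\beta$ with $\gamma_i=2|f_i|$. Then $(W,\beta)$ is admissible and $f=\Gamma(e_s-\frac12\one)$. Also $\pi^Tf=0$, so $c_s=\frac12$. Thus $h$ is a valid choice of $g$ in Step 3, and it governs $(W,\beta)$. \done

\pf{Theorem \ref{thm:exact}}
By Lemma \ref{lm:govern}, the signs attained by $\Delta c_s$ for a single modification are exactly the signs attained by $h(a)-h(d)$ over balanced $h$. Statement 1) now follows from \eqref{eq:order} and Lemma \ref{lm:balanced}.

In Statement 2), sufficiency follows from \eqref{eq:order} and \eqref{eq:govern}. For necessity, suppose first that $a_\ell\succeq d_\ell$ fails for some $\ell$. By 1), there are parameters for which this modification alone gives $\Delta c_s<0$. The value $c_s$ is continuous in the amounts, including at zero amounts. Indeed, it is determined by $\hat h$ or $\hat\pi$, each of which is the unique solution in a compact set of equations that depend continuously on the amounts. So $\Delta c_s$ stays negative when the other amounts are positive and small. If instead $a_\ell\sim d_\ell$ for all $\ell$, then \eqref{eq:govern} gives $\Delta c_s=0$. In both cases $\T$ is not beneficial. \done

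\pf{Corollary \ref{cor:endorser}}
1) Every path from $\sigma$ to an agent contains $s$, so $s\succeq d$ for all agents $d$. Further, $s\lk d$ holds exactly when some path from a rival to $d$ avoids $s$, that is, when $d$ is not an endorser.

2) Let $W'$ be the matrix obtained with endorsers $a'_\ell$ in place of $a_\ell$, and let $\G'$ be its graph. All new edges leave endorsers. If a path in $\G'$ from a rival reached an endorser of $\G$ while avoiding $s$, its part up to the first such endorser would lie in $\G$, which is impossible. So each $a'_\ell$ is also an endorser in $\G'$. Let $h$ be a balanced function for $\G'$ that governs $(W',\beta)$. By 1), $h(a_\ell)\leq h(a'_\ell)$. Now apply \eqref{eq:govern} to $\hat W=W'+\sum_\ell\omega_\ell e_{b_\ell}(e_{a_\ell}-e_{a'_\ell})^T$. \done

\section*{Appendix-B}
Until the proof of Theorem \ref{thm:directed}, $\G$ is reciprocal and we regard $\HH$ as undirected. This does not change $\lk$, since disjoint paths starting at $\sigma$ and $\tau$ never enter a terminal. Hence $u\lk v$ if and only if there are disjoint connected node sets containing $\{\sigma,u\}$ and $\{\tau,v\}$, respectively. The terminals are comparable with all nodes, so incomparable nodes are agents.

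A \emph{piece} with \emph{ends} $u\neq v$ in $\V^+$ is a non-empty set $J\subseteq\V\setminus\{u,v\}$ such that, for each component of the subgraph induced by $J$, the neighbours outside $J$ are exactly $u$ and $v$. A path that starts and ends outside $J$ and visits $J$ must contain both $u$ and $v$.

\begin{lemma}\label{lm:piece}
Let $J$ be a piece with ends $u,v$, and let $p\in J$.
\begin{enumerate}
\item If $u\succeq v$, then $p\succeq v$.
\item If $x\notin J$ and $p\succeq x$, then $u\succeq x$ and $v\succeq x$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lm:piece}}
1) Otherwise, $h(p)<h(v)\leq h(u)$ for some balanced $h$. Lemma \ref{lm:balanced} then gives a path from $\tau$ to $p$ that avoids $u$ and $v$. This is impossible, since $\tau\notin J$.

2) Suppose $x\lk v$, with disjoint paths $P$ from $\sigma$ to $x$ and $Q$ from $\tau$ to $v$. The path $P$ avoids $v$ and has both ends outside $J$, so it avoids $J$. The set $Q\cup J$ is connected and contains $\tau$ and $p$. So $x\lk p$, contrary to $p\succeq x$. The argument for $u$ is the same. \done

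\medskip
The next lemma is the main step. Its use of three disjoint paths is in the spirit of the tripod arguments in \cite{RS}.

\begin{lemma}\label{lm:enclose}
Let $p,q,x$ be agents with $p\parallel q$, $p\succ x$ and $q\succ x$. Then some piece contains $p$ and $q$ but not $x$, and its ends satisfy $u\succeq v\succeq x$.
\end{lemma}

\pf{Lemma \ref{lm:enclose}}

\textbf{Step 1:} We build a subgraph around $p$ and $q$. By Statement 4) of Lemma \ref{lm:balanced}, some balanced $h$ has $h(p)=h(q)=\theta$. By Statement 3), $0<\theta<1$. By Statement 1), the sets $U=\{h>\theta\}$ and $D=\{h<\theta\}$ are connected and contain $\sigma$ and $\tau$, respectively. Statement 3) also gives disjoint paths $R_p,R_q$ in $\{h=\theta\}$, ending at $p$ and $q$. Their first nodes $p^*,q^*$ have neighbours in both $U$ and $D$.

Attach $p^*$ and $q^*$ as leaves to a spanning tree of $U$. In this tree, some node $\mu\in U$ is joined to $\sigma$, $p^*$ and $q^*$ by three paths that pairwise share only $\mu$. Let $P_\sigma$ be the one between $\sigma$ and $\mu$, which may be a single node. In the same way, $D$ yields a node $\nu$, a path $P_\tau$ from $\tau$ to $\nu$, and paths from $\nu$ to $p^*$ and $q^*$.

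Let $K_p$ consist of the nodes of $R_p$ and of the two paths from $\mu$ and $\nu$ to $p^*$, with $\mu$ and $\nu$ removed. Define $K_q$ likewise. The sets $K_p$ and $K_q$ are disjoint and connected, they contain $p$ and $q$, respectively, and each is adjacent to both $\mu$ and $\nu$. Put
\[
K=K_p\cup K_q\cup\{\mu,\nu\},\qquad B=\{\sigma,\tau,x\}.
\]
Then $P_\sigma$ and $P_\tau$ are disjoint $B$--$K$ paths with last nodes $\mu$ and $\nu$.

\textbf{Step 2:} We show that three disjoint $B$--$K$ paths cannot exist. If they did, Lemma \ref{lm:menger} would give three such paths $Q_\sigma,Q_\tau,Q_x$, named by their first nodes, with $\mu$ and $\nu$ among their last nodes. By the symmetry between $p$ and $q$, assume that the remaining last node lies in $K_p$.
\begin{itemize}
\item If $Q_\tau$ ends in $K_p$, then $Q_\sigma\cup Q_x\cup K_q$ and $Q_\tau\cup K_p$ are disjoint connected sets. So $x\lk p$.
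\item If $Q_\tau$ ends at $\mu$ or $\nu$, then $Q_\sigma\cup Q_x\cup K_p$ and $Q_\tau\cup K_q$ are disjoint connected sets. So $x\lk q$.
\end{itemize}
Both conclusions contradict the hypothesis.

\textbf{Step 3:} By Lemma \ref{lm:menger}, a set of at most two nodes meets all $B$--$K$ paths. It must consist of a node $u$ of $P_\sigma$ and a node $v$ of $P_\tau$, so it avoids $K_p$ and $K_q$. Let $J$ be the union of the components of $\HH-\{u,v\}$ that contain $K_p$ or $K_q$. Then $J\cap B=\emptyset$. Each of these components is adjacent to $u$, as one sees by stepping to $\mu$ and following $P_\sigma$. Similarly, each is adjacent to $v$. So $J$ is a piece that contains $p$ and $q$ but not $x$.

\textbf{Step 4:} Now let $J$ be a largest piece that contains $p$ and $q$ but not $x$, and let $u,v$ be its ends. By Lemma \ref{lm:piece}, $u\succeq x$ and $v\succeq x$. It remains to exclude $u\parallel v$.

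Suppose $u\parallel v$. Then neither node is equivalent to $x$, so $u\succ x$ and $v\succ x$. Steps 1--3, applied to $u,v,x$, give a piece $J'$ that contains $u$ and $v$ but not $x$. Take disjoint paths from $\sigma$ to $u$ and from $\tau$ to $v$. Each misses one end of $J$, so both avoid $J$. Each starts outside $J'$ and finishes inside it, so each contains an end of $J'$. Hence both ends of $J'$ lie outside $J$.

Every component of $J$ is adjacent to $u\in J'$ and contains no end of $J'$, so it lies in $J'$. Thus $J'\supseteq J\cup\{u\}$, contrary to the choice of $J$. \done

\pf{Theorem \ref{thm:SP}}

\textbf{Step 1:} Suppose that $p\parallel q$, $x\parallel y$, $p\succ x$, $q\succ x$ and $q\succ y$. We claim that some node $v$ satisfies
\begin{equation}\label{eq:middle}
p\succeq v,\quad q\succeq v,\quad v\succeq x,\quad v\succeq y.
\end{equation}
Take $J,u,v$ from Lemma \ref{lm:enclose}. By Statement 1) of Lemma \ref{lm:piece}, $z\succeq v\succeq x$ for every $z\in J$. This applies to $p$ and $q$. It also shows that $y\notin J$, because $x\parallel y$. Statement 2) of that lemma, applied to $q\succeq y$, gives $v\succeq y$. This proves the claim.

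By \eqref{eq:middle}, $p\succeq y$. So the configuration in Lemma \ref{lm:N} cannot occur, and the influence order is series-parallel.

Next, suppose two classes had two distinct maximal common lower bounds. Representatives $p,q$ and $x,y$ would satisfy the hypotheses of the claim, and \eqref{eq:middle} would contradict maximality. As there is a least element, greatest lower bounds exist. A finite poset with greatest lower bounds and a greatest element is a lattice. This proves Statement 1).

\textbf{Step 2:} Each relation $u\lk v$ is an instance of the undirected two disjoint paths problem, which is solvable in polynomial time \cite{Seymour,Shiloach,Thomassen}. So $O(n^2)$ instances give the influence order, and Lemma \ref{lm:N} gives its decomposition.

Build two lists of the classes recursively, as in \cite{VTL}. For a series composition, put the lower part before the upper part in both lists. For a parallel composition, put the two parts in opposite orders in the two lists. By induction, one class is above another exactly when it comes later in both lists. Let $r_1(a)$ and $r_2(a)$ be the positions of the class of $a$. Theorem \ref{thm:exact} now gives Statement 2).

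\textbf{Step 3:} For the converse, let $(L,\geq)$ be a series-parallel lattice with greatest element $s$ and least element $t\neq s$. Let $\G$ be its Hasse diagram with every edge in both directions, and let $\St=\{s,t\}$. If $u\not\geq v$, then $\{z:z\geq v\}$ and $\{z:z\leq u\}$ are disjoint connected sets containing $s$ and $t$, respectively. So $v\lk u$.

It remains to show that, for $u>v$, there are no disjoint paths from $s$ to $v$ and from $t$ to $u$. This is clear if $u=s$ or $v=t$. So assume that $u,v\in L^\circ=L\setminus\{s,t\}$, and use induction on $|L|$.

Suppose first that some $z\in L^\circ$ is comparable with every element. Then $z$ separates the elements above it from those below it. If $u\geq z\geq v$, both paths would contain $z$. If $v>z$, the path from $t$ would pass through $z$. Its part from $z$ onwards and the path from $s$ would both lie in the interval $[z,s]$, contrary to the induction hypothesis. The case $z>u$ is symmetric.

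Suppose now that there is no such $z$. Then $L^\circ$ is not a series composition. Indeed, either the upper part would have a least element, or the greatest lower bound of two of its minimal elements would be the greatest element of the lower part. In both cases we would obtain such a $z$. Hence $L^\circ$ is a parallel composition of parts $L_1$ and $L_2$, say with $u,v\in L_1$. One can leave $L_2$ only through $s$ or $t$, so neither path can enter $L_2$. The induction hypothesis for the series-parallel lattice $L_1\cup\{s,t\}$ completes the proof. \done

\pf{Corollary \ref{cor:chains}}
We show that comparability is transitive on $\V\setminus\{s\}$. Otherwise, there are agents $p\parallel q$ that are both comparable with an agent $x\neq s$. They are then both strictly above $x$ or both strictly below it. The proofs of Lemmas \ref{lm:piece} and \ref{lm:enclose} remain valid when $\sigma$ and $\tau$ are exchanged and $h$ is replaced by $1-h$. So in either case some piece $J$ avoids $x$.

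Let $u,v$ be its ends. Since $\G$ is $3$-connected, $J=\V\setminus\{u,v\}$. Hence $x$ is one end. The other end is $s$ or $\sigma$, because $\sigma$ is adjacent to $s$. As $m\geq3$, some rival differs from $x$ and therefore lies in $J$. Then $\tau$ is a third neighbour of $J$, a contradiction. \done

\pf{Theorem \ref{thm:directed}}

\textbf{Step 1:} We construct the network. The stubborn agents are $s$ and $t$. For distinct $i,j\in\mathbb{Z}_k$, create an agent $z_{i,j}$ with two in-neighbours:
\begin{itemize}
\item $z_{i,j+1}$, replaced by $t$ if $j+1=i$;
\item $z_{i+1,j}$, replaced by $s$ if $i+1=j$.
\end{itemize}
Put $y_i=z_{i,i+1}$ and $d_j=z_{j+1,j}$. For each $i$, add an agent $a_i$ whose in-neighbours are $s$ and those $y_j$ with $(i,j)\notin\mathcal{R}$. Add an agent $b$ whose in-neighbours are all the $d_j$. Finally, give each of $s$ and $t$ an incoming edge from every other agent.

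The network is strongly connected and has $k^2+3$ agents. Paths from $\sigma$ and $\tau$ to agents begin with $(\sigma,s)$ and $(\tau,t)$. So two disjoint such paths use none of the edges added last, and we may ignore those edges.

\textbf{Step 2:} We show that $d_j\lk y_i$ if and only if $i=j$. For $i=j$, the following paths are disjoint:
\begin{align*}
&s\to z_{i-1,i}\to z_{i-2,i}\to\dots\to z_{i+1,i}=d_i,\\
&t\to z_{i,i-1}\to z_{i,i-2}\to\dots\to z_{i,i+1}=y_i.
\end{align*}

Let $i\neq j$, and take a path $Q$ from $t$ to $y_i$ and a path $P$ from $s$ to $d_j$. Read both backwards and lift them to $\mathbb{Z}^2$, where a point $(p,q)$ with $0<q-p<k$ represents $z_{p,q}$. Call $p+q$ the \emph{time} and $q-p$ the \emph{height}. Each step increases the time by $1$ and changes the height by $\pm1$. Height $0$ represents $s$ and height $k$ represents $t$.

Start $Q$ at $(i,i+1)$, which has height $1$; it finishes at height $k$. Start $P$ at $(p,p+k-1)$ with $p\equiv j+1 \pmod k$, which has height $k-1$; it finishes at height $0$. Since $i\neq j$, we can choose $i-k+2\leq p\leq i$. The two starting times then differ by at most $k-2$.

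Each path takes at least $k-1$ steps, so neither has finished at the later starting time. At that time, the height of $Q$ is at most that of $P$. At the earlier finishing time, the height of $Q$ is strictly larger than that of $P$. The difference of the heights is even and changes by at most $2$ per step. So it vanishes before either path finishes, and at that time the two paths visit the same agent.

\textbf{Step 3:} A path from $\tau$ to $a_i$ that avoids $s$ enters $a_i$ from some $y_l$ with $(i,l)\notin\mathcal{R}$. Also, all outgoing edges of $a_i$ are among those ignored. So Step 2 shows that $d_j\lk a_i$ if and only if $(i,j)\notin\mathcal{R}$. The edges $(s,a_i)$ and $(t,d_j)$ always give $a_i\lk d_j$. By Theorem \ref{thm:exact}, $(a_i,b,d_j)$ is beneficial exactly when $(i,j)\in\mathcal{R}$.

For $\mathcal{R}=\{(i,j):i\neq j\}$, we use the classical argument of \cite{DM}. For each $i$, some ranking must have $r(a_i)\leq r(d_i)$. One ranking cannot do so for two indices $i\neq j$, since this would give
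\[
r(a_i)\leq r(d_i)<r(a_j)\leq r(d_j)<r(a_i).
\]
Hence at least $k$ rankings are needed. \done

\begin{thebibliography}{99}
\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, pp. 193--206, 1990.
\bibitem{Friedkin} N.~E. Friedkin, ``The problem of social control and coordination of complex systems in sociology: A look at the community cleavage problem,'' \emph{IEEE Control Syst. Mag.}, vol.~35, pp. 40--51, 2015.
\bibitem{Source} A.~Shrinate, A.~Seshadri, T.~Tripathy, L.~Behera, L.~Wang, and K.~H. Johansson, ``Influence enhancement in opinion dynamics using edge modification: A Kron reduction-based approach,'' arXiv:2609.13895, 2026.
\bibitem{Ancona} C.~Ancona, F.~Lo~Iudice, F.~Garofalo, and P.~De~Lellis, ``A model-based opinion dynamics approach to tackle vaccine hesitancy,'' \emph{Sci. Rep.}, vol.~12, 11835, 2022.
\bibitem{WangLinks} L.~Wang, Y.~Xing, Y.~Yi, M.~Cao, and K.~H. Johansson, ``Adding links wisely: how an influencer seeks for leadership in opinion dynamics?'' arXiv:2506.12463, 2025.
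\bibitem{Zhu} L.~Zhu and Z.~Zhang, ``Opinion maximization in social networks via link recommendation,'' \emph{Theoret. Comput. Sci.}, vol. 1033, 115090, 2025.
\bibitem{TwoWay} A.~Shrinate and T.~Tripathy, ``Leveraging network topology in a two-way competition for influence in the Friedkin-Johnsen model,'' preprint, 2025.
\bibitem{LP} S.~Le~Roux and G.~A. P\'erez, ``The complexity of graph-based reductions for reachability in Markov decision processes,'' in \emph{Proc. FoSSaCS}, 2018, arXiv:1710.07903.
\bibitem{EPR} K.~Engelen, G.~A. P\'erez, and S.~Rao, ``Graph-based reductions for parametric and weighted MDPs,'' arXiv:2305.05739, 2023.
\bibitem{Seymour} P.~D. Seymour, ``Disjoint paths in graphs,'' \emph{Discrete Math.}, vol.~29, pp. 293--309, 1980.
\bibitem{Shiloach} Y.~Shiloach, ``A polynomial solution to the undirected two paths problem,'' \emph{J. ACM}, vol.~27, pp. 445--456, 1980.
\bibitem{Thomassen} C.~Thomassen, ``2-linked graphs,'' \emph{European J. Combin.}, vol.~1, pp. 371--378, 1980.
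\bibitem{Duffin} R.~J. Duffin, ``Topology of series-parallel networks,'' \emph{J. Math. Anal. Appl.}, vol.~10, pp. 303--318, 1965.
\bibitem{Perfect} H.~Perfect, ``Applications of Menger's graph theorem,'' \emph{J. Math. Anal. Appl.}, vol.~22, pp. 96--111, 1968.
\bibitem{VTL} J.~Valdes, R.~E. Tarjan, and E.~L. Lawler, ``The recognition of series parallel digraphs,'' \emph{SIAM J. Comput.}, vol.~11, pp. 298--313, 1982.
\bibitem{Tian} Y.~Tian and L.~Wang, ``Opinion dynamics in social networks with stubborn agents: An issue-based perspective,'' \emph{Automatica}, vol.~96, pp. 213--223, 2018.
\bibitem{WangGames} L.~Wang, G.~Chen, C.~Bernardo, Y.~Hong, G.~Shi, and C.~Altafini, ``Social power games in concatenated opinion dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp. 7614--7629, 2024.
\bibitem{CR} J.~Cheriyan and J.~H. Reif, ``Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity,'' \emph{Combinatorica}, vol.~14, pp. 435--451, 1994.
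\bibitem{Adali} S.~Adal{\i}, T.~Liu, and M.~Magdon-Ismail, ``An analysis of optimal link bombs,'' arXiv:1103.1359, 2011.
\bibitem{FHW} S.~Fortune, J.~Hopcroft, and J.~Wyllie, ``The directed subgraph homeomorphism problem,'' \emph{Theoret. Comput. Sci.}, vol.~10, pp. 111--121, 1980.
\bibitem{Schweitzer} P.~J. Schweitzer, ``Perturbation theory and finite Markov chains,'' \emph{J. Appl. Probab.}, vol.~5, pp. 401--413, 1968.
\bibitem{RS} N.~Robertson and P.~D. Seymour, ``Graph minors. IX. Disjoint crossed paths,'' \emph{J. Combin. Theory Ser. B}, vol.~49, pp. 40--77, 1990.
\bibitem{DM} B.~Dushnik and E.~W. Miller, ``Partially ordered sets,'' \emph{Amer. J. Math.}, vol.~63, pp. 600--610, 1941.
\end{thebibliography}
\end{document}
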